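# Learning Ising Models from Arbitrarily Truncated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *truncated* Ising model, a configuration $x\in\{\pm1\}^n$ is drawn from an unknown Ising model but is reported only if it lies in a set $S$. The goal is to recover the interaction graph. We assume only that $S$ has a membership oracle and probability at least $\alpha$. Such a set can make some edges unidentifiable. We prove that it can do so only at a bounded number of vertices, and that the rest of the graph can be learned efficiently at every temperature. For models of width $\lambda$, our algorithm takes $\mathrm{poly}(e^\lambda,1/\alpha)\,\epsilon^{-4}\log n$ samples and runs in polynomial time. It outputs a set $W$ of at most $e^{O(\lambda)}/\alpha^2$ vertices and estimates every edge weight outside $W$ to within $\epsilon$. We also prove that $e^{\Omega(\lambda)}/\alpha^2$ exceptional vertices are unavoidable for small $\epsilon$, even with infinitely many samples. The proof carries the analysis of sparse truncated regression by Daskalakis, Rohatgi and Zampetakis [DRZ20] over to a discrete model that cannot be sampled efficiently.

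## 1 Introduction

In the standard structure learning problem, we receive independent samples from an Ising model
$$\mu(x)\propto\exp\Big(\sum_{i<j}\theta^*_{ij}x_ix_j+\sum_i\theta^*_ix_i\Big),\qquad x\in\{\pm1\}^n,$$
and we want to know which $\theta^*_{ij}$ are nonzero. Suppose that the total absolute weight at each vertex is at most $\lambda$. Then all edge weights can be estimated to accuracy $\epsilon$ in polynomial time from $e^{O(\lambda)}\epsilon^{-4}\log n$ samples [KM17]; see also [Bre15, VMLC16]. The logarithm and the exponential dependence on $\lambda$ are both necessary [SW12].

These algorithms rely on the conditional law of one spin given the others, which is lost under *truncation*. Truncation means that configurations outside a set $S$ are never recorded, as happens when a study has inclusion criteria or a system obeys hard constraints. If $S$ consists of the configurations of even parity, for example, then each spin is a deterministic function of the others.

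For Gaussians, it suffices that $S$ has a membership oracle and constant probability [DGTZ18]. Sparse linear regression even keeps its logarithmic dependence on the dimension under truncation [DRZ20]. For truncated Gaussian graphical models, the bound of [BDNP20] grows with the number of nonzero entries of the precision matrix, and so at least linearly in $n$.

Less is known on the hypercube. Fotakis, Kalavasis and Tzamos [FKT20] learn truncated *product* distributions under either of two conditions. The first is *fatness*, meaning that flipping one coordinate of a sample often keeps it in $S$. The second is a mass bound together with anti-concentration in every direction. Chauhan and Panageas [CP26] extend fatness to flips of up to $k$ coordinates, in time $n^{O(k)}$, again for product distributions. For truncated Ising models, [CP25] estimates the inverse temperature when the graph is known and $S$ is defined by a bounded-degree CNF formula. The structure learning results of [BCŠV18] concern hard constraints placed on the edges of the graph. Several of these works allow $S$ to have exponentially small mass, but all of them restrict its geometry.

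There are also general methods for truncated exponential families [LWZ23, KKT25]. These sample from candidate models, which is NP-hard for Ising models at low temperature [SS12]. This obstacle is pointed out in [CP26]. To our knowledge, it has remained open whether the graph of an Ising model can be learned efficiently under a general truncation set of constant mass.

**Our contribution.** We answer this question. For every set $S$ of mass at least $\alpha$, we recover the weighted graph outside a set of $e^{O(\lambda)}/\alpha^2$ vertices, in polynomial time and from a number of samples logarithmic in $n$. The algorithm finds the exceptional set itself. The bound on its size depends on neither $n$ nor the accuracy, and its dependence on $\alpha$ is optimal.

For fixed $\lambda$, this locates a threshold at $\alpha\asymp n^{-1/2}$. If $\alpha\sqrt n\to\infty$, all but $o(n)$ vertices are recovered in polynomial time. If $\alpha\le 1/(8\sqrt n)$, it can happen that no edge weight is identifiable. The algorithm also applies to product distributions and to the top-order interactions of higher-order Markov random fields.

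Section 2 gives the model and Section 3 states the results.

### 1.1 Overview of the techniques

Our starting point is the analysis of the truncated LASSO in [DRZ20]. There, every observation contributes with the correct sign to the inner product between the expected gradient and the parameter error. It is therefore enough to find curvature on a small fraction of good observations. That curvature comes from a small-ball estimate for the untruncated law, which truncation worsens by at most a factor $1/\alpha$.

We apply this argument to the regression of a block of spins on all the others. The block cannot be small. Consider a perfect matching whose edges all have weight $b$, and let $S$ require the number of agreeing pairs to be divisible by $h$. For large $n$ this set has mass about $1/h$. Changing fewer than $h$ spins within $S$ cannot change the count, so the conditional law of any $h-1$ spins does not depend on $b$. Blocks must therefore have size at least about $1/\alpha$, which is too large to enumerate their configurations or to search over all blocks. The proof has four steps.

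1. **Gradients without sampling the model.** We freeze some spins of a data point by the bond step of the Swendsen–Wang algorithm [SW87, ES88]. Under the current parameter, the remaining spins are uniform. We resample them by rejection, as in [DGTZ18], and use the change in the sufficient statistics as a gradient, as in contrastive divergence [Hin02].

2. **The correct sign everywhere.** Rejection sampling can take exponential time at a poor parameter. We stop it early and return an untruncated sample instead. When the survival probability is much too small, this substitute also has the correct sign. We can then run multiplicative weights over an entire $\ell_1$ ball, as [KM17] do without truncation.

3. **Curvature along matchings.** Truncation can remove all curvature in some directions. By a polynomial Littlewood–Offord inequality, it cannot do so in a direction that changes many vertex-disjoint edges.

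4. **Certifying edges.** A convex program tests whether the data determine a given edge weight. If every edge of a large matching failed this test, the witnesses could be combined into a direction that contradicts step 3. We therefore keep certifying edges until the uncertified ones contain no large matching, and hence have a small vertex cover.

## 2 The truncated Ising model

**Notation.** Fix an integer $d\ge1$. Ising models are the case $d=2$ and product distributions are the case $d=1$. Hidden constants and degrees of polynomials depend only on $d$. A *term* is a nonempty set $I\subseteq[n]$ with $|I|\le d$. An *edge* is any term of size exactly $d$, whether or not its weight is zero. A *matching* is a family of pairwise disjoint edges. We write $\chi_I(x)=\prod_{i\in I}x_i$ and $H_\theta(x)=\sum_I\theta_I\chi_I(x)$. Running times count real arithmetic operations, biased coin flips and oracle calls at unit cost.

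### 2.1 Model

Let $n\ge2$, let $\mu(x)\propto\exp(H_{\theta^*}(x))$ on $\{\pm1\}^n$, and let $S\subseteq\{\pm1\}^n$. We observe independent samples $x^{(1)},\dots,x^{(m)}$ from $\mu_S=\mu(\cdot\mid S)$. The algorithm knows numbers $\lambda\ge1$ and $\alpha\in(0,1]$ for which the following hold.

**Assumption 1 (Bounded Width).** For every vertex $i$, $\sum_{I\ni i}|\theta^*_I|\le\lambda$.

**Assumption 2 (Survival Probability).** $\mu(S)\ge\alpha$.

**Assumption 3 (Membership Oracle).** The algorithm can test whether a given point lies in $S$.

Some access to $S$ is necessary already for product distributions [FKT20].

## 3 Efficient recovery and its limits

### 3.1 Recovery outside a bounded set

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold, and let $\epsilon,\delta\in(0,1)$. There is an algorithm that takes*
$$m=(e^\lambda/\alpha)^{O(1)}\,\epsilon^{-4}\log(n/\delta)$$
*samples and runs in time $\mathrm{poly}(n,m)$. With probability at least $1-\delta$, it outputs a set $W\subseteq[n]$ with $|W|\le e^{O(\lambda)}/\alpha^2$ and numbers $\hat\theta_J$ such that*
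$$|\hat\theta_J-\theta^*_J|\le\epsilon\quad\text{for every edge }J\text{ disjoint from }W.$$

If the nonzero edge weights of an Ising model exceed $2\epsilon$ in absolute value, thresholding at $\epsilon$ recovers the induced graph on $[n]\setminus W$ exactly. We have not optimized the sample bound; the exponent of $1/\alpha$ in our proof is $30$.

The algorithm gives up on an edge only where $S$ actually constrains it. Extending the definition of [FKT20], call an edge $J$ *$\beta$-fat* if, with probability at least $\beta$ over $x\sim\mu_S$, all $2^d$ points that agree with $x$ outside $J$ lie in $S$.

**Theorem 3.2.** *Given $\beta\in(0,1]$ and $\beta^{-2}$ times as many samples, the algorithm of Theorem 3.1 also estimates the weight of every $\beta$-fat edge to within $\epsilon$. If all edges are $\beta$-fat, it returns $W=\emptyset$.*

Both theorems rest on a subroutine Certify. It receives a matching, declares some of its edges *certified*, and reports estimates of their weights. Section 4 defines it, together with the sample size $m$ and an integer $K=e^{O(\lambda)}/\alpha^2$. Call a matching *informative* if it has $K$ edges or consists of one $\beta$-fat edge.

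**Proposition 3.3.** *Suppose that Assumptions 1–3 hold. Run Certify on every matching $M$ of size $1$ or $K$, with the same samples and independent coins. With probability at least $1-\delta$, all of these runs satisfy the following.*

*(a) Every reported estimate is within $\epsilon$ of the true weight.*

*(b) If $M$ is informative, at least one of its edges is certified.*

### 3.2 Necessity of the exceptional set

**Theorem 3.4.** *Let $d=2$, $\lambda\ge1$ and $\alpha\le1/4$. Suppose that $k=\min\{n,\lfloor e^\lambda/(64\alpha^2)\rfloor\}\ge2$. There are a set $S$ and two Ising models that satisfy Assumptions 1–2 and have the same truncated distribution. In the first, all edge weights are zero. In the second, all edges inside $[k]$ have weight $-\lambda/(4k)$.*

*Hence, for $\epsilon<\lambda/(8k)$, no algorithm can guarantee the accuracy of Theorem 3.1 with $|W|\le k-2$ and success probability above $1/2$, whatever its number of samples.*

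The proof is in Appendix E. The restriction to top-order terms is also necessary. Take $S=\{x:x_1=1\}$. For each $j\neq1$, the Hamiltonians $0$ and $\frac12x_j(1-x_1)$ have width at most $1$, give $S$ mass at least $1/3$, and agree on $S$. So no external field can be certified.

## 4 The estimation algorithm

Take $\beta=1$ for Theorem 3.1. Set
$$p=e^{-6d^2\lambda},\qquad c_d=2^{d+3}d^{3/2},\qquad r=\Big\lceil\Big(\frac{4c_d}{\alpha p}\Big)^2\Big\rceil,\qquad K=\Big\lceil\frac{2r}{p}\Big\rceil,$$
$$\ell=\log\frac{6n^{d(K+2)}}{\delta},\qquad m=\Big\lceil\ell\,\Big(\frac{600K^4(4dK\lambda)^3}{\beta p\epsilon^2}\Big)^2\Big\rceil,\qquad \zeta=\sqrt{\frac{\ell}{m}},\qquad R=\Big\lceil\frac{\sqrt m}{\alpha}\Big\rceil .$$

Fix a matching $M$ of size $k\in\{1,K\}$, and let $B$ be its vertex set. While working on $M$, we index all vectors by the $N\le n^d$ terms that meet $B$. Let $\theta^\circ$ be the restriction of $\theta^*$ to these terms, and put
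$$\Lambda=dk\lambda,\qquad L=4\Lambda\ge4 .$$
Then $\|\theta^\circ\|_1\le\Lambda$, and $H_{\theta^*}-H_{\theta^\circ}$ does not depend on $x_B$.

**Gradient$(\theta,x)$.**

1. Mark each term $I$ meeting $B$ independently, with probability $1-\exp(-|\theta_I|-\theta_I\chi_I(x))$. Let $\omega$ be the set of marked terms.
2. Let $F$ be the set of vertices of $B$ that lie in no marked term. Let $Q$ be the subcube of points that agree with $x$ outside $F$.
3. Draw $R$ independent uniform points of $Q$, and let $y$ be the first that lies in $S$. If none does (a *timeout*), let $y$ be a fresh uniform point of $Q$.
4. Return $g=(\chi_I(y)-\chi_I(x))_I\in[-2,2]^N$.

Thus $\langle\phi,g\rangle=H_\phi(y)-H_\phi(x)$, and $|\langle\phi,g\rangle|\le L$ whenever $\|\phi\|_1\le2\Lambda$.

**Certify$(M)$.**

1. Let $\eta=\sqrt{\log(2N)/(2m)}$. For $t=1,\dots,m$, put $G=\sum_{s<t}g^{(s)}$ and compute
$$\theta^{(t)}_I=-\Lambda\,\frac{\sinh(\eta G_I)}{\sum_{I'}\cosh(\eta G_{I'})},\qquad g^{(t)}=\text{Gradient}(\theta^{(t)},x^{(t)}).$$
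Note that $\|\theta^{(t)}\|_1\le\Lambda$. Let $\Gamma=\frac1m\sum_tg^{(t)}g^{(t)\top}$ and write $\|\phi\|_\Gamma^2=\phi^\top\Gamma\phi$.
2. Find $\tilde\theta$ minimizing $\frac1m\sum_t\langle\theta-\theta^{(t)},g^{(t)}\rangle^2$ over $\{\|\theta\|_1\le\Lambda\}$, up to additive error $L^3\zeta$.
3. For each $J\in M$, find $\phi^J$ minimizing $\|\phi\|_\Gamma^2$ over $\{\|\phi\|_1\le2\Lambda,\ \phi_J=\epsilon\}$, up to additive error $L^3\zeta$. If $\|\phi^J\|_\Gamma^2>31L^3\zeta$, certify $J$ and report $\hat\theta_J=\tilde\theta_J$.

Steps 2 and 3 are least squares problems over translates of $\ell_1$ balls. After $T$ iterations, the Frank–Wolfe method returns a feasible point with error $O(L^2/T)$ [Jag13]. So $O(\sqrt m)$ iterations suffice, and Certify runs in time $\mathrm{poly}(n,m)$.

**Main algorithm.** First run Certify$(\{J\})$ for every edge $J$. Then repeat the following.

1. Greedily build a maximal matching among the uncertified edges.
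2. If it has fewer than $K$ edges, output its vertex set as $W$, together with all reported estimates, and stop.
3. Otherwise run Certify on $K$ of its edges. Abort if none is certified.

## 5 Outline of the proofs

### 5.1 Sign and curvature

In the next two lemmas, $M$ is fixed, $\theta$ is any vector with $\|\theta\|_1\le\Lambda$, $x\sim\mu_S$, and $g=\text{Gradient}(\theta,x)$.

The first lemma says that $g$ has the correct sign on average, and that its mean in the direction of the error controls its second moment. It is proved in Appendix B.

**Lemma 5.1.** *Let $Z=\langle\theta-\theta^\circ,g\rangle$. Then $\mathbb E[Z^2]\le L^2\,\mathbb E[Z]+2L^3/(\alpha R)$.*

The second lemma gives curvature in every direction that changes all edges of $M$. It is proved in Appendix C.

**Lemma 5.2.** *If $M$ is informative, then for every $\phi\in\mathbb R^N$,*
$$\mathbb E\big[\langle\phi,g\rangle^2\big]\ge\frac{\beta p}{4}\min_{J\in M}\phi_J^2 .$$

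A regret bound and martingale concentration turn these into statements about a whole run. The proof is in Appendix D.

**Lemma 5.3.** *For fixed $M$, the following hold with probability at least $1-3n^{2d}e^{-2\ell}$.*

*(i) $\frac1m\sum_t\langle\theta^\circ-\theta^{(t)},g^{(t)}\rangle^2\le7L^3\zeta$.*

*(ii) If $M$ is informative, every $\phi$ with $\|\phi\|_1\le2\Lambda$ satisfies $\|\phi\|_\Gamma^2\ge\frac{\beta p}{4}\min_{J\in M}\phi_J^2-L^3\zeta$.*

### 5.2 From one matching to the whole graph

**Proof of Proposition 3.3.** There are at most $2n^{dK}$ matchings of size $1$ or $K$. By the choice of $\ell$, with probability at least $1-\delta$ the conclusions of Lemma 5.3 hold for all of them. Assume this, and fix $M$.

(a) By (i), the objective in step 2 is at most $7L^3\zeta$ at $\theta^\circ$, and hence at most $8L^3\zeta$ at $\tilde\theta$. So $\phi=\tilde\theta-\theta^\circ$ satisfies $\|\phi\|_1\le2\Lambda$ and, by the triangle inequality,
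$$\|\phi\|_\Gamma^2\le(\sqrt7+\sqrt8)^2L^3\zeta\le30L^3\zeta .$$
Suppose that $|\phi_J|>\epsilon$ for some $J\in M$. Then $(\epsilon/\phi_J)\phi$ is feasible in step 3 and has value at most $30L^3\zeta$. Hence $\|\phi^J\|_\Gamma^2\le31L^3\zeta$, and $J$ is not certified.

(b) Suppose that $M$ is informative and no edge is certified. Draw independent coefficients $u_J$, uniform on $[-1,1]$, and set
$$\phi=\frac1k\sum_{J\in M}u_J\phi^J.$$
Given all coefficients except $u_J$, the coordinate $\phi_J$ is uniform on an interval of length $2\epsilon/k$. Therefore $\Pr[|\phi_J|<\epsilon/(2k^2)]\le1/(2k)$. By a union bound, some choice of coefficients gives $|\phi_J|\ge\epsilon/(2K^2)$ for all $J\in M$.

By convexity, this $\phi$ satisfies $\|\phi\|_1\le2\Lambda$ and $\|\phi\|_\Gamma^2\le31L^3\zeta$. Now (ii) gives
$$32L^3\zeta\ge\frac{\beta p\epsilon^2}{16K^4}.$$
But $L\le4dK\lambda$, so the choice of $m$ gives $L^3\zeta\le\beta p\epsilon^2/(600K^4)$. This is a contradiction. ∎

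**Proof of Theorems 3.1 and 3.2.** Regard the coins for every possible matching as drawn in advance. Proposition 3.3 then covers all calls made by the algorithm, although they are chosen adaptively. Assume its conclusion.

All reported estimates are accurate, and the first pass certifies every $\beta$-fat edge. Each later call certifies a new edge, so the algorithm stops without aborting after at most $n^d$ such calls. By maximality of the final matching, every uncertified edge meets $W$. If no edge is left uncertified, $W$ is empty. Finally,
$$|W|<dK=O(p^{-3}\alpha^{-2})=e^{O(\lambda)}/\alpha^2,\qquad m=e^{O(\lambda)}\alpha^{-30}\beta^{-2}\epsilon^{-4}\log(n/\delta).\qquad∎$$

## References

- [BCŠV18] A. Blanca, Z. Chen, D. Štefankovič, E. Vigoda. Structure learning of H-colorings. ALT 2018.
- [BDNP20] A. Bhattacharyya, R. Desai, S. G. Nagarajan, I. Panageas. Efficient statistics for sparse graphical models from truncated samples. arXiv:2006.09735.
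- [Bre15] G. Bresler. Efficiently learning Ising models on arbitrary graphs. STOC 2015.
- [CL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
- [CP25] R. Chauhan, I. Panageas. Learning the inverse temperature of Ising models under hard constraints using one sample. arXiv:2509.20993.
- [CP26] R. Chauhan, I. Panageas. Efficient learning of truncated Boolean product distributions: influence to the rescue. arXiv:2607.22889.
- [DGTZ18] C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS 2018.
- [DRZ20] C. Daskalakis, D. Rohatgi, M. Zampetakis. Truncated linear regression in high dimensions. arXiv:2007.14539.
- [ES88] R. Edwards, A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. Phys. Rev. D 38, 1988.
- [FKT20] D. Fotakis, A. Kalavasis, C. Tzamos. Efficient parameter estimation of truncated Boolean product distributions. COLT 2020.
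- [Gre26] A. Grebennikov. Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708.
- [Hin02] G. Hinton. Training products of experts by minimizing contrastive divergence. Neural Computation 14, 2002.
- [Jag13] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML 2013.
- [KKT25] K. Karatapanis, V. Kontonis, C. Tzamos. Oracle efficient truncated statistics. ICLR 2025.
- [KM17] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS 2017.
- [KS23] M. Kwan, L. Sauermann. Resolution of the quadratic Littlewood–Offord problem. arXiv:2312.13826.
- [LWZ23] J. Lee, A. Wibisono, M. Zampetakis. Learning exponential families from truncated samples. NeurIPS 2023.
- [MNV16] R. Meka, O. Nguyen, V. Vu. Anti-concentration for polynomials of independent random variables. Theory of Computing 12, 2016. Numbering as in arXiv:1507.00829.
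- [OAI26] OpenAI. Average sensitivity of polynomial threshold functions. Preprint, September 2026, github.com/openai/math.
- [SS12] A. Sly, N. Sun. The computational hardness of counting in two-spin models on d-regular graphs. FOCS 2012.
- [SW12] N. Santhanam, M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. IEEE Trans. Inf. Theory 58, 2012.
- [SW87] R. Swendsen, J.-S. Wang. Nonuniversal critical dynamics in Monte Carlo simulations. Phys. Rev. Lett. 58, 1987.

## A The marking step

For any $\theta\in\mathbb R^N$, let $\nu_\theta(\omega\mid x)$ be the probability that step 1 of Gradient marks exactly the terms in $\omega$. Part (a) below is the identity behind the Edwards–Sokal coupling [ES88].

**Lemma A.1.**

*(a) The quantity $\nu_\theta(\omega\mid x)\,e^{H_\theta(x)}$ depends on $x$ only through the vertices that lie in terms of $\omega$.*

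*(b) For every $x$ and every $J\subseteq B$, the probability that no marked term meets $J$ is at least $\exp(-2\sum_{I:\,I\cap J\ne\emptyset}|\theta_I|)$.*

*Proof.* For (a), multiply out to get
$$\nu_\theta(\omega\mid x)\,e^{H_\theta(x)}=\prod_{I\notin\omega}e^{-|\theta_I|}\prod_{I\in\omega}\big(e^{\theta_I\chi_I(x)}-e^{-|\theta_I|}\big).$$
For (b), each term $I$ is independently left unmarked with probability at least $e^{-2|\theta_I|}$. ∎

We write $\Pr_0$ and $\mathbb E_0$ for the experiment in which $x$ is drawn from $\mu$ instead of $\mu_S$, and all other variables are generated from $x$ by the same rules. The true experiment is $\Pr=\Pr_0(\cdot\mid x\in S)$. In particular, for every event $E$,
$$\Pr[E]\le\Pr\nolimits_0[E]/\alpha.\tag{1}$$

## B The sign of the gradient

**Proof of Lemma 5.1.** Let $\Delta=H_{\theta-\theta^\circ}$, so that $Z=\Delta(y)-\Delta(x)$ and $|Z|\le L$. Put $Y=Z^2-L^2Z$, so that $|Y|\le2L^3$. We must show that $\mathbb E[Y]\le2L^3/(\alpha R)$.

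Condition on $\mathcal G=(\omega,x_{[n]\setminus F})$, which determines $Q$. By Lemma A.1(a), the conditional law of $x$ under $\Pr_0$ is proportional to $e^{-\Delta}$ on $Q$. Let $U$ be the uniform law on $Q$, and define
$$\gamma=U(S),\qquad\gamma^*=\Pr\nolimits_0[x\in S\mid\mathcal G],\qquad c=\mathbb E_U[e^{-\Delta}].$$
In the true experiment, $\gamma$ and $\gamma^*$ are positive, and the conditional law of $x$ is
$$\pi(z)=\frac{U(z)\,e^{-\Delta(z)}\,\mathbf 1_S(z)}{c\,\gamma^*}.$$
Given $\mathcal G$, the timeout indicator and $y$ are jointly independent of $x$. As in [DRZ20, Appendix I], the reciprocal survival probability has bounded mean:
$$\mathbb E[1/\gamma^*]=\frac{\Pr_0[\gamma^*>0]}{\mu(S)}\le\frac1\alpha.\tag{2}$$

*No timeout.* Here $y$ is uniform on $Q\cap S$, so the law of $(x,y)$ on $(Q\cap S)^2$ is proportional to $e^{-\Delta(x)}$. Condition further on the unordered pair $\{x,y\}$, which fixes $s=|Z|$. The odds of $Z=s$ against $Z=-s$ are $e^s$ to $1$. So the conditional mean of $Z$ is
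$$s\Big(1-\frac{2}{e^s+1}\Big)\ge\frac{s^2}{2+s}\ge\frac{s^2}{L^2}.$$
Thus $Y$ has nonpositive conditional mean.

*Timeout.* Here $y\sim U$. Jensen's inequality gives
$$\mathbb E_U[\Delta]\ge-\log c,\qquad\mathbb E_\pi[\Delta]\le\log\mathbb E_\pi[e^\Delta]=\log\frac{\gamma}{c\,\gamma^*}.$$
So the conditional mean of $Z$ is at least $\log(\gamma^*/\gamma)$. If $\gamma\le\gamma^*/e$, this is at least $1$. Since $Z^2\le L^2$, the conditional mean of $Y$ is again nonpositive.

The remaining case is a timeout with $\gamma>\gamma^*/e$. Given such a $\mathcal G$, a timeout has probability
$$(1-\gamma)^R\le e^{-R\gamma^*/e}\le\frac1{R\gamma^*},$$
where we used $e^{-v}\le1/(ev)$ for $v>0$. Hence $\mathbb E[Y\mid\mathcal G]\le2L^3/(R\gamma^*)$ in all cases, and (2) completes the proof. ∎

## C Curvature along a matching

The *average sensitivity* of a function on $\{\pm1\}^v$ is the expected number of coordinates whose flip changes its value at a uniform point. We use the following asymptotic form of the Gotsman–Linial conjecture.

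**Theorem C.1 ([OAI26]).** *Let $1\le d\le v$, and let $f$ be a real polynomial of degree at most $d$ on $\{\pm1\}^v$. With the convention $\mathrm{sgn}(0)=1$, the function $\mathrm{sgn}(f)$ has average sensitivity at most $8d\sqrt v$.*

Sensitivity bounds are known to imply Littlewood–Offord inequalities; see the discussion in [KS23], and also [Gre26]. We include the short deduction of the form that we need.

**Corollary C.2.** *Let $f$ be a multilinear polynomial of degree at most $d$ whose coefficients on $r$ pairwise disjoint sets of size $d$ have absolute value at least $1$. For uniform $\xi$, we have $\Pr[|f(\xi)|<1]\le c_d/\sqrt r$.*

*Proof.* Condition on the variables outside the $r$ sets. This leaves $dr$ variables and does not change the $r$ coefficients. Let $u=\mathbf 1\{|f|<1\}$. A flip that changes $u$ also changes $\mathrm{sgn}(f-1)$ or $\mathrm{sgn}(-f-1)$. So $u$ has average sensitivity at most $16d\sqrt{dr}$.

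Let $J$ be one of the $r$ sets, and consider a subcube in which only the coordinates of $J$ vary. The average of $\chi_Jf$ over this subcube is the coefficient of $J$, so $u=0$ at some point of it. If also $u=1$ at some point of it, then at least two of its $2^d$ points are sensitive to a coordinate of $J$. Thus the coordinates of $J$ contribute at least $2^{1-d}\Pr[u=1]$ to the average sensitivity. Summing over the $r$ sets gives $r\,2^{1-d}\Pr[u=1]\le16d\sqrt{dr}$. ∎

This is our only use of the preprint [OAI26]. The earlier result [MNV16, Theorem 1.6] gives the corollary with the bound $2\exp(O(d^2(\log\log r)^2))/\sqrt r$. Using it instead, with $r$ enlarged accordingly, proves Theorems 3.1 and 3.2 with $|W|\le e^{O(\lambda)}\alpha^{-2-o(1)}$.

**Proof of Lemma 5.2.** Let $a=\min_{J\in M}|\phi_J|$. We may assume that $a>0$. For the analysis only, draw a second set of marks $\omega'\sim\nu_{\theta^\circ-\theta}(\cdot\mid x)$, independently of $(\omega,y)$ given $x$. Let $F'\subseteq F$ consist of the vertices of $B$ that lie in no term of $\omega\cup\omega'$. Let $\mathcal G'=(\omega,\omega',y,x_{[n]\setminus F'})$.

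*The spins in $F'$ are uniform before truncation.* We have
$$\Pr\nolimits_0[x,\omega,\omega',y]=\mu(x)\,\nu_\theta(\omega\mid x)\,\nu_{\theta^\circ-\theta}(\omega'\mid x)\,\Pr\nolimits_0[y\mid\omega,x_{[n]\setminus F}].$$
View this as a function of $x_{F'}$. The last factor is constant. By Lemma A.1(a), the first three factors are proportional to $e^{H_{\theta^\circ}}$, $e^{-H_\theta}$ and $e^{-H_{\theta^\circ-\theta}}$, whose product is $1$. So under $\Pr_0$, given $\mathcal G'$, the vector $x_{F'}$ is uniform.

*Many edges of $M$ lie in $F'$.* Let $X$ be the number of $J\in M$ with $J\subseteq F'$, and let
$$w_J=\sum_{I:\,I\cap J\ne\emptyset}\big(|\theta_I|+|\theta^\circ_I-\theta_I|\big).$$
A term meets at most $d$ edges of $M$, so $\sum_{J\in M}w_J\le3d\Lambda=3d^2k\lambda$. By Lemma A.1(b) and Jensen's inequality, for every $x$,
$$\mathbb E[X\mid x]\ge\sum_{J\in M}e^{-2w_J}\ge pk.\tag{3}$$

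*Case 1: $k=K$.* Since $X\le K$ and $r\le pK/2$, inequality (3) gives $\Pr[X\ge r]\ge p/2$.

Fix a value of $\mathcal G'$ with $X\ge r$. Then $(H_\phi(x)-H_\phi(y))/a$ is a multilinear polynomial in $x_{F'}$ of degree at most $d$. Its coefficient on an edge $J\subseteq F'$ is $\phi_J/a$, because no term strictly contains $J$. Corollary C.2 and (1) give
$$\Pr\big[X\ge r,\ |\langle\phi,g\rangle|<a\big]\le\frac{c_d}{\alpha\sqrt r}\le\frac p4 .$$
So $|\langle\phi,g\rangle|\ge a$ with probability at least $p/4$, and the bound follows.

*Case 2: $M=\{J\}$ and $J$ is $\beta$-fat.* Let $E$ be the event that $F'=J$ and that all points agreeing with $x$ outside $J$ lie in $S$. By (3) and fatness, $\Pr[E]\ge\beta p$.

The event $E$ is determined by $\mathcal G'$. On $E$, conditioning on $x\in S$ has no effect, so $x_J$ is uniform given $\mathcal G'$ in the true experiment as well. The conditional mean of $(H_\phi(y)-H_\phi(x))^2$ is then at least $\phi_J^2$, by Parseval's identity. Hence $\mathbb E[\langle\phi,g\rangle^2]\ge\beta p\,a^2$. ∎

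## D Regret and concentration

We use two standard facts [CL06, Theorem 2.2 and Lemma A.7].

- Consider exponential weights with rate $\eta$ on $N'$ experts, with losses in $[-2,2]$. On every loss sequence of length $m$, its regret is at most $(\log N')/\eta+2\eta m$.
- Suppose that each of $m$ martingale differences lies, given the past, in an interval of length $b$. Then their average exceeds $b\zeta$ with probability at most $e^{-2m\zeta^2}=e^{-2\ell}$.

**Proof of Lemma 5.3.** Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. These rounds determine $\theta^{(t)}$ and are independent of $x^{(t)}$. So Lemmas 5.1 and 5.2 apply under $\mathbb E_t$.

(i) Let $Z_t=\langle\theta^{(t)}-\theta^\circ,g^{(t)}\rangle$. The vector $\theta^{(t)}/\Lambda$ is the exponentially weighted average of the $2N$ signed unit vectors, where the loss of a vector $v$ in round $s$ is $\langle v,g^{(s)}\rangle$. The vector $\theta^\circ/\Lambda$ lies in their convex hull. The regret bound therefore gives
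$$\frac1m\sum_tZ_t\le2\Lambda\sqrt{\frac{2\log(2N)}{m}}\le L\zeta .$$
Let $Y_t=Z_t^2-L^2Z_t\in[-2L^3,2L^3]$. Since $\alpha R\ge\sqrt m\ge1/\zeta$, Lemma 5.1 gives $\mathbb E_t[Y_t]\le2L^3\zeta$. Hence $\frac1m\sum_tY_t\le6L^3\zeta$, except with probability $e^{-2\ell}$. In that case,
$$\frac1m\sum_tZ_t^2=\frac1m\sum_tY_t+\frac{L^2}m\sum_tZ_t\le7L^3\zeta .$$

(ii) Let $\bar\Gamma=\frac1m\sum_t\mathbb E_t[g^{(t)}g^{(t)\top}]$. The entries of $g^{(t)}g^{(t)\top}$ lie in $[-4,4]$. So all entries of $\Gamma-\bar\Gamma$ have absolute value at most $8\zeta$, except with probability $2N^2e^{-2\ell}$. On this event, every $\phi$ with $\|\phi\|_1\le2\Lambda$ satisfies
$$|\phi^\top(\Gamma-\bar\Gamma)\phi|\le8\zeta(2\Lambda)^2=2L^2\zeta\le L^3\zeta .$$
If $M$ is informative, Lemma 5.2 gives $\phi^\top\bar\Gamma\phi\ge\frac{\beta p}4\min_{J\in M}\phi_J^2$ for all $\phi$ simultaneously. This proves (ii). The two failure probabilities sum to at most $3n^{2d}e^{-2\ell}$. ∎

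## E The lower bound

**Proof of Theorem 3.4.** Let $T(x)=x_1+\dots+x_k$, and let $\mu^0$ have Hamiltonian $H^0=\frac\lambda2T$. Its first $k$ spins are independent, and each equals $-1$ with probability at most $e^{-\lambda}$. The number of negative spins among them therefore has variance at most $ke^{-\lambda}\le1/(64\alpha^2)$.

By Chebyshev's inequality, with probability at least $3/4$ this number is within $1/(4\alpha)$ of its mean. That range contains at most $1/(2\alpha)+1\le3/(4\alpha)$ integers. So some value $u$ with $|u|\le k$ has $\mu^0(T=u)\ge\alpha$. Let $S=\{T=u\}$.

Put $c=\lambda/(8k)$, and let $\mu^1$ have Hamiltonian $H^1=H^0-c(T-u)^2$. Up to an additive constant, this is an Ising model with edge weights $-2c$ and fields $\lambda/2+2cu$ on $[k]$. Its width is at most $\lambda/2+4ck=\lambda$. We have $H^1=H^0$ on $S$ and $H^1\le H^0$ elsewhere. Hence $\mu^1_S=\mu^0_S$ and $\mu^1(S)\ge\mu^0(S)\ge\alpha$.

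Any algorithm has the same output distribution on the two models. If it succeeded on each with probability above $1/2$, some single output would be correct for both. But if $|W|\le k-2$, some edge inside $[k]$ avoids $W$. Its estimate would have to be within $\epsilon<c$ of both $0$ and $-2c$, which is impossible. ∎
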